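\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof #1. }}{\hfill\rule{2mm}{3mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{The Wasserstein distance between two product measures:\\ conditional inapproximability for $1<p<q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal transport between two product measures on $\R^n$ with finitely supported marginals, for the cost $\|x-y\|_q^p$ with fixed rational exponents. For $p=q$ the optimal cost is the sum of the one-dimensional costs, and for $p>q$ an explicit formula holds up to a dimension-free constant. We show that, under the Gap Exponential Time Hypothesis, there is no efficiently computable formula of this kind when $1<p<q\le\infty$: every polynomial-time algorithm errs by a positive power of the logarithm of the binary size of the input. This holds already for the $n$-th tensor powers of two measures on the real line.
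\end{abstract}

\noindent{\bf Keywords:} Optimal transport, Independence copula, Wasserstein distance, Tensorization, Hardness of approximation.

\noindent{\bf AMS Classification (2020):} 49Q22, 60E15, 68Q17.

\section{Optimal transport between two product measures}

Let $\mu$ and $\rho$ be probability measures on $\R^n$. We write $\nu<^\mu_\rho$ when $\nu$ is a coupling of them, that is a probability measure on $\R^n\times\R^n$ with marginals $\mu$ and $\rho$. For $p\in[1,\infty)$ and $q\in[1,\infty]$, the Wasserstein distance of order $p$ associated with the $\ell^q$ norm is
$$\W_{p,q}(\mu,\rho)=\inf_{\nu<^\mu_\rho}\left(\int_{\R^n\times\R^n}\|x-y\|_q^p\,\nu(dx,dy)\right)^{1/p}.$$
On the real line the index $q$ can be dropped, and the quantile functions give the closed form $\W_p^p(\mu,\rho)=\int_0^1|F_\mu^{-1}(u)-F_\rho^{-1}(u)|^pdu$ (see Section 3.1 of~\cite{raru}).

In higher dimensions, suppose that $\mu$ and $\rho$, with one-dimensional marginals $\mu_i$ and $\rho_i$, have a common copula. Applying the marginal quantile functions to one random vector drawn from this copula produces a coupling $\mu\diamond\rho$. Alfonsi and Jourdain~\cite{aj} prove that it is optimal when $p=q$, so that
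\begin{equation}\label{tensor}
\W_{p,p}^p(\mu,\rho)=\sum_{i=1}^n\W_p^p(\mu_i,\rho_i),
\end{equation}
and that it is in general not optimal when $p\neq q$. One may still hope that some other expression involving the marginals replaces~\eqref{tensor}, at least up to a factor which does not depend on $n$. We study this question for the independence copula, that is for $\mu=\mu_1\otimes\dots\otimes\mu_n$ and $\rho=\rho_1\otimes\dots\otimes\rho_n$.

In order to deal with all candidate expressions at once, we only require that they can be evaluated efficiently. The input is the list of the $2n$ marginals. Each of them has finite support, with rational atoms and masses written in binary, and $L$ denotes the total number of bits. An algorithm {\it approximates $\W_{p,q}$ within a factor $C$} if its output always lies between $\W_{p,q}(\mu,\rho)/C$ and $C\,\W_{p,q}(\mu,\rho)$. The main result relies on the Gap Exponential Time Hypothesis of Dinur~\cite{dinur} and of Manurangsi and Raghavendra~\cite{mara}, a standard conjecture which strengthens ${\rm P}\neq{\rm NP}$.

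\medskip\noindent{\bf Gap-ETH.} {\it There are constants $\gamma_0,\theta_0,D_0>0$ with the following property. Among the 3-CNF formulas with $v$ variables and at most $D_0v$ clauses, no algorithm running in time $O(2^{\gamma_0v})$ distinguishes the satisfiable ones from those in which every assignment violates at least a proportion $\theta_0$ of the clauses.}

\begin{thm}\label{main}
Fix $p\in[1,\infty)$ rational and $q\in[1,\infty]$ rational or infinite, and consider product measures $\mu$ and $\rho$ given as above.
\begin{itemize}
\item If $p\ge q$, then $V=\max(\W_{p,p}(\mu,\rho),\W_{q,q}(\mu,\rho))$, which is explicit by~\eqref{tensor}, satisfies
$$V\le\W_{p,q}(\mu,\rho)\le\left(\int\|x-y\|_q^p\,\mu\diamond\rho(dx,dy)\right)^{1/p}\le2^{p/q^2}V.$$
\item If $p\neq q$ and $q<\infty$, then computing $\W_{p,q}(\mu,\rho)$ with error at most $2^{-j}$, where $j$ is given in unary, is $\#{\rm P}$-hard.
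\item If $1<p<q\le\infty$ and Gap-ETH holds, then for every $\chi\ge1$ there is $c>0$ such that no algorithm running in time $O(L^\chi)$ approximates $\W_{p,q}$ within a factor $O((\log L)^c)$. This remains true when the inputs are restricted to tensor powers $\mu=\mu_1^{\otimes n}$, $\rho=\rho_1^{\otimes n}$.
\end{itemize}
In particular, under Gap-ETH and for $p>1$, the distance $\W_{p,q}$ between product measures can be approximated within a constant factor in polynomial time if and only if $p\ge q$.
\end{thm}

The third assertion is the main one. It covers for instance the Euclidean distance $\W_{p,2}$ for $1<p<2$ and the quadratic distance $\W_{2,\infty}$ for the supremum norm. The mechanism is the following. Since $p>1$, a displacement is cheaper when it is relayed through many short steps. Since $p<q$, it is cheaper to move several coordinates together, and the saving is substantial only if they make steps of similar lengths. The spacings between the atoms of a marginal can thus be read as a word, and an optimal coupling has to form batches of coordinates whose words have much in common. We show that it is hard to decide whether such batches exist.

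\begin{rem}
The optimality of $\mu\diamond\rho$ for $p=q=2$ goes back to Cuesta-Albertos, R\"uschendorf and Tuero-D\'\i az~\cite{crt}. The first assertion is a direct consequence of Rosenthal's inequality~\cite{ros}. The second is close to the result of Ta\c skesen, Shafieezadeh-Abadeh, Kuhn and Natarajan~\cite{tskn}, who obtain $\#{\rm P}$-hardness from knapsack counting when one measure is a product and the other has two atoms. Such results do not prevent approximation. Indeed, the total variation distance between product measures is $\#{\rm P}$-hard~\cite{bgm} (see~\cite{hmnw} for product quantum states), and yet it can be approximated within a factor $1+\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$, as shown by Feng, Guo, Jerrum and Wang~\cite{fgjw} and, deterministically, by Feng, Liu and Liu~\cite{fll}. We know of no earlier obstruction to a constant-factor approximation of a Wasserstein distance between product measures.
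\end{rem}

\begin{rem}
The reduction is deterministic. If Gap-ETH is assumed for randomized algorithms, the third assertion therefore holds for them too. It also holds for piecewise constant densities, for which the copula is unique: convolving $\mu_1$ and $\rho_1$ with the uniform law on $[0,2^{-j}]$ changes $\W_{p,q}$ by at most $n2^{1-j}$, whereas $\W_{p,q}(\mu,\rho)\ge\W_1(\mu_1,\rho_1)\ge2^{-O(L)}$ when $\mu_1\neq\rho_1$. On the other hand, the proof uses very small masses, hence the binary encoding. It does not apply to $p=1<q$, and it does not identify the best achievable factor.
\end{rem}

\section{Proof of Theorem \ref{main}}

We set $r=p/q$, with $r=0$ when $q=\infty$.

Let first $p\ge q$. The lower bound follows from $\|\cdot\|_q\ge\|\cdot\|_p$ and from Jensen's inequality. When $(X,Y)$ has law $\mu\diamond\rho$, the variables $T_i=|X_i-Y_i|^q$ are independent, so that their sum $T$ satisfies
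$$\E[T^r]=\sum_i\E[T_iT^{r-1}]\le2^{r-1}\Big(\sum_i\E[T_i^r]+\E[T]\,\E[T^r]^{1-1/r}\Big).$$
Hence $\E[T^r]\le2^{r^2}\max(\sum_i\E[T_i^r],\E[T]^r)=2^{r^2}V^p$, which is the first assertion.

For the second one, we put the two measures on orthogonal subspaces, as in the counterexample of~\cite{aj}. Let $w_1,\dots,w_n$ be positive integers, $\xi_1,\dots,\xi_n$ independent fair bits and $T=\sum_iw_i\xi_i$. Let $c_j$ be the optimal cost between the laws of $(w_1^{1/q}\xi_1,\dots,w_n^{1/q}\xi_n,0)$ and of $(0,\dots,0,\zeta)$, where $\zeta$ is a Bernoulli variable with parameter $j2^{-n}$. A coupling costs $\E[T^r]+\E[\zeta\psi(T)]$ with $\psi(z)=(z+1)^r-z^r$. Thus $2^n(c_j-c_{j-1})$ is the $j$-th smallest of the $2^n$ values of $\psi(T)$. As $r\neq1$, the function $\psi$ is strictly monotone, and its values at distinct integers of $[0,\sum_iw_i]$ differ by at least a constant times $(1+\sum_iw_i)^{-2}$. Polynomially many digits of $c_j$ and $c_{j-1}$ therefore determine the corresponding order statistic of the subset sums. By the triangle inequality, it is enough to use rational approximations of the $w_i^{1/q}$. A binary search on $j$ then counts the subsets whose sum is below a given bound, which is a $\#{\rm P}$-hard problem (see~\cite{df}).

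\medskip
From now on $1<p<q\le\infty$, so that $0\le r<1$. We first describe the combinatorial problem that optimal transport will simulate. Let $k\ge2$, and let $S_1,\dots,S_n$ be subsets of cardinality $t\ge1$ of a finite set $\Omega$. For a non-empty $A\subset\{1,\dots,n\}$, we define
$$m_A(\omega)=\#\{i\in A:\omega\in S_i\},\qquad\Gamma(A)=\frac1t\sum_{\omega:\,m_A(\omega)\ge1}m_A(\omega)^r,\qquad\Gamma_*=\min_{1\le|A|\le k}\frac{\Gamma(A)}{|A|}.$$
The number $\Gamma(A)$ is the price of the batch $A$. It is small when the sets of the batch overlap strongly. Since $\Gamma(A)\ge1$ with equality for singletons, we have $1/k\le\Gamma_*\le1$.

\begin{prop}\label{sim}
There are a constant $b\ge1$ depending only on $p$ and an algorithm with the following property. Given integers $n,k\ge2$, a set $\Omega$ with $|\Omega|\ge2$ and a non-empty family $\cS$ of subsets of $\Omega$ of cardinality $t\ge1$, it outputs in time $O((n|\cS|)^b|\Omega|^{k^b})$ a rational number $\Lambda>0$ and two measures $\mu=\mu_1^{\otimes n}$, $\rho=\rho_1^{\otimes n}$ such that:
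\begin{itemize}
\item[(i)] $\W_{p,q}^p(\mu,\rho)\ge\frac{\Lambda}{24}\E[\Gamma_*]$, where $S_1,\dots,S_n$ are independent and uniform in $\cS$;
\item[(ii)] if some random subset of $\Omega$ with at most $Ht$ elements contains each member of $\cS$ with the same probability $\varpi\ge k^2/n$, then $\W_{p,q}^p(\mu,\rho)\le9\Lambda(H/k)^{1-r}$.
\end{itemize}
\end{prop}

The proof is given in Section~\ref{secsim}. We now construct families for which it is hard to tell which of the two bounds is relevant.

By the linear-size reduction of Papadimitriou and Yannakakis~\cite{py}, one may assume in Gap-ETH that each variable occurs in a bounded number of clauses. A clause reads $l_1l_2l_3=0$ with affine forms $l_i$ over $\mathbb F_2$, and we replace it by $z=l_1l_2$ and $zl_3=0$, where $z$ is a new variable. So we consider {\it systems} of $M$ equations of degree at most two over $\mathbb F_2$, in which each equation involves between one and three variables and each variable occurs in at most $D$ equations. For suitable constants $D$ and $\gamma,\theta\in(0,1)$, Gap-ETH forbids distinguishing in time $O(2^{\gamma M})$ the solvable systems from those in which every assignment violates at least $20\theta M$ equations.

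Given $\chi\ge1$, we fix $\beta>0$ such that $1/\beta$ is an integer and
\begin{equation}\label{beta}
\beta\le\frac{\theta}{24(20D)^3},\qquad2\chi b\,\beta\log_2(2^{16}/\beta)\le\frac{\gamma}{20}.
\end{equation}
In what follows, $M$ is large with respect to all the constants. After adding fewer than $1/\beta$ equations $z=0$ in new variables, $\beta M$ is an integer. The system is then either solvable or {\it far from solvable}, by which we mean that every assignment violates at least $10\theta M$ equations. We set
$$N=10M,\qquad\kappa=\beta N,\qquad\delta=\theta\beta/12.$$
We say that a set $s$ of cardinality $\kappa$ {\it fits} a non-negative function $g$ if $\prod_{u\in s}g(u)\ge(\beta e^{-\delta})^\kappa$.

\begin{lem}\label{family}
One can construct in time $(2^{16}/\beta)^\kappa N^{O(1)}$ a set $U$ with $|U|\le2^{14}N$, a family $\cF$ of subsets of $U$ of cardinality $\kappa$ and an integer $Z$, with $1\le Z\le|\cF|\le(2^{16}/\beta)^\kappa$, such that:
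\begin{itemize}
\item if the system is solvable, there is a random set $\Sigma\subset U$ of cardinality $N$ with $\PP(s\subset\Sigma)=1/Z$ for every $s\in\cF$;
\item if it is far from solvable, then for every $g:U\to\R_+$ with $\sum_ug(u)\le e^\delta\kappa$, the proportion of the members of $\cF$ which fit $g$ is at most $e^{-2\delta\kappa}/Z$.
\end{itemize}
\end{lem}

The proof combines several known ideas. The set $U$ is the conflict graph of~\cite{fglss}. Randomizing a solution so that it covers this graph evenly is the idea of Feige and Kilian~\cite{fk}, implemented here by secret sharing in the spirit of~\cite{ikos}. Passing to large subsets is the birthday repetition of~\cite{aim}, which is applied to dense subgraphs in~\cite{bkrw,cck}.

\begin{pf}{of Lemma \ref{family}}
Write the equations as $P_e(x)=0$, and write $v\in e$ when the equation $e$ involves $x_v$. We split each variable into five shares, $x_v=x_v^1+\dots+x_v^5$. Since $P_e$ has degree at most two, we can expand it as $\sum_\tau P_{e,\tau}$, where $\tau$ runs over the ten pairs in $\{1,\dots,5\}$ and $P_{e,\tau}$ only depends on the shares $x_v^j$ with $v\in e$ and $j\in\tau$. For each $e$, we add one bit $y_{e,\{\tau,\tau'\}}$ per edge of the complete graph on these ten pairs. The {\it test} $(e,\tau)$ reads the shares just mentioned and the nine bits $y_{e,\{\tau,\tau'\}}$, and it accepts when
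$$\sum_{\tau'\neq\tau}y_{e,\{\tau,\tau'\}}=P_{e,\tau}.$$
There are $N$ tests. Each reads at most $15$ bits and accepts half of their values. Let $U$ be the set of pairs made of a test and of accepted values for the bits that it reads, so that $|U|\le2^{14}N$. A subset of $U$ is {\it consistent} if no bit receives two different values. Such a subset has at most one element per test.

Call a set $I$ of tests {\it sparse} if, for each $v$, it contains at most two tests $(e,\tau)$ with $v\in e$. Select each test independently with probability $2\beta$. The condition at $v$ fails with probability at most $(20D\beta)^3/6$. These conditions are decreasing events, and there are at most $N$ of them. By Harris' inequality~\cite{harris} (decreasing events are positively correlated) and~\eqref{beta}, the selection is sparse with probability at least $\exp(-(20D\beta)^3N)\ge e^{-\delta\kappa/2}$. By Chernoff's bound, it has fewer than $\kappa$ elements with probability at most $e^{-\kappa/4}$. As subsets of sparse sets are sparse, the proportion of sparse sets among the sets of $\kappa$ tests is at least $e^{-\delta\kappa/2}-e^{-\kappa/4}$.

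For a sparse set $I$ of cardinality $\kappa$, let $\cF(I)$ be the family of consistent sets made of one element for each test of $I$. The set $I$ contains at most two tests of each equation, and they impose linearly independent conditions on the bits $y$. So $|\cF(I)|=2^{j-\kappa}$, where $j\le15\kappa$ is the number of bits read by the tests of $I$. Keeping the most frequent value $Z$ of $|\cF(I)|$, we obtain a collection $\mathcal I$ of sparse sets with
\begin{equation}\label{many}
|\mathcal I|\ge e^{-\delta\kappa}\binom N\kappa.
\end{equation}
We set $\cF=\bigcup_{I\in\mathcal I}\cF(I)$. Then $|\cF|=Z|\mathcal I|\le\binom{|U|}{\kappa}\le(2^{16}/\beta)^\kappa$, and exhaustive enumeration constructs $\cF$ in the stated time.

Suppose that $x$ solves the system. Choose its shares uniformly at random given their sums. Then, independently for each $e$, choose the bits $y_e$ uniformly among the values accepted by the ten tests. Such values exist: on a connected graph, the sums over $\mathbb F_2$ of the edge labels at the vertices can be prescribed arbitrarily, provided that their total is zero. This defines a random consistent set $\Sigma$ with $N$ elements. Let $I\in\mathcal I$. Its tests read at most four shares of each variable, so the shares that they read are independent fair bits. Now condition on all the shares, and fix accepted values for the bits $y_e$ read by the tests of $I$. The other bits $y_e$ label the edges of a complete graph on at least eight vertices, and the sums prescribed at these vertices have total zero. The number of completions is therefore the same for all the fixed values. Hence the restriction of $\Sigma$ to $I$ is uniform on $\cF(I)$, which proves the first claim.

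Suppose finally that the system is far from solvable, and let $\alpha\ge\kappa$ be the largest cardinality of a consistent set. Adding the ten tests of $e$ gives $P_e(x)=0$. A consistent set thus misses at least $10\theta M$ tests, and $\alpha\le(1-\theta)N$. We claim that
\begin{equation}\label{ms}
\sum_{s\text{ consistent},\ |s|=\kappa}\ \prod_{u\in s}g(u)\le\binom\alpha\kappa\Big(\frac1\alpha\sum_ug(u)\Big)^\kappa.
\end{equation}
This is the argument of Motzkin and Straus~\cite{ms}. If $\{u,u'\}$ is inconsistent, the left-hand side is affine in $(g(u),g(u'))$, so the two masses can be put on one of the two points without decreasing it. We are reduced to a function $g$ with consistent support, and Maclaurin's inequality gives~\eqref{ms}. The number of members of $\cF$ which fit $g$ is therefore at most
$$e^{2\delta\kappa}\binom\alpha\kappa\Big(\frac N\alpha\Big)^\kappa=e^{2\delta\kappa}\binom N\kappa\prod_{i=0}^{\kappa-1}\frac{1-i/\alpha}{1-i/N}.$$
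The $i$-th factor is at most $1-\theta i/N$, so the product is at most $e^{-6\delta(\kappa-1)}\le e^{-5\delta\kappa}$. By~\eqref{many}, at most $e^{-2\delta\kappa}|\mathcal I|=e^{-2\delta\kappa}|\cF|/Z$ members fit $g$.
\end{pf}

We amplify this gap by taking Cartesian powers. Set
$$h=\Big\lceil\frac{2^{14}}{\beta\delta}\Big\rceil,\qquad R=\Big\lfloor\frac{\log N}{6b\log h}\Big\rfloor,\qquad k=h^{3R},\qquad n=k^2Z,\qquad m_0=k\beta^Re^{-\delta R/2},$$
and let $\Omega=U^R$, $\cS=\{s^R:s\in\cF\}$ and $t=\kappa^R$. Note that $h$ is a constant, that $R\to\infty$ with $N$, and that
$$|U|\le h\delta\kappa,\qquad m_0\ge h^{2R},\qquad k^b\le\sqrt N.$$

\begin{lem}\label{sound}
If the system is far from solvable, then $\E[\Gamma_*]\ge m_0^{r-1}/4$.
\end{lem}

\begin{pf}{of Lemma \ref{sound}}
Write $S_i=s_i^R$, where $s_1,\dots,s_n$ are independent and uniform in $\cF$. Let $\mathcal G$ be the set of functions $g:U\to\{1/h,2/h,\dots,1\}$ with $\sum_ug(u)\le e^\delta\kappa$. For $g\in\mathcal G$, the expected number of indices $i$ such that $s_i$ fits $g$ is at most $k^2e^{-2\delta\kappa}\le e^{-\delta\kappa}$. There are thus $h^2$ or more such indices with probability at most $e^{-h^2\delta\kappa}$. Since $|\mathcal G|\le h^{h\delta\kappa}$, with probability at least $1/2$,
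\begin{equation}\label{good}
\text{every $g\in\mathcal G$ is fitted by $s_i$ for fewer than $h^2$ indices $i$.}
\end{equation}
We fix a sample satisfying~\eqref{good} and a set $A$ with $1\le|A|\le k$. It remains to prove that $\Gamma(A)/|A|\ge m_0^{r-1}/2$.

Draw $i$ uniformly in $A$, then $u_1,\dots,u_R$ independently and uniformly in $s_i$, and set $m=m_A(u_1,\dots,u_R)$. We have $\Gamma(A)/|A|=\E[m^{r-1}]$, so it suffices to show that $\PP(m\ge m_0)<1/2$. Suppose the contrary. In particular $|A|\ge m_0$.

For $1\le j\le R$, consider the indices $i'\in A$ such that $s_{i'}$ contains $u_1,\dots,u_{j-1}$. Let $g_j(u)$ be the proportion of them for which $u\in s_{i'}$, rounded up to a positive multiple of $1/h$. The function $g_j$ only depends on $u_1,\dots,u_{j-1}$, and it belongs to $\mathcal G$ because $\sum_ug_j(u)\le\kappa+|U|/h$. The proportions telescope, so that $\prod_jg_j(u_j)\ge m/|A|\ge m/k$. With probability at least $1/2$, we thus have
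$$\sum_{j=1}^R\log g_j(u_j)\ge R\log\beta-\delta R/2.$$
The variable $\log g_j(u_j)$ lies in $[-\log h,0]$, and its conditional expectation given $i,u_1,\dots,u_{j-1}$ is $a_j=\kappa^{-1}\sum_{u\in s_i}\log g_j(u)$. By Chebyshev's inequality, the martingale $\sum_j(\log g_j(u_j)-a_j)$ exceeds $\delta R/2$ with probability at most $4(\log h)^2/(\delta^2R)\le1/4$. So, with probability at least $1/4$, we have $\sum_ja_j\ge R(\log\beta-\delta)$, and then $s_i$ fits one of the $g_j$. Hence there is a deterministic $j$ such that $s_i$ fits $g_j$ with probability at least $1/(4R)$.

Each possible value of $(i,u_1,\dots,u_{j-1})$ has probability $|A|^{-1}\kappa^{1-j}$. By~\eqref{good}, $s_i$ fits $g_j$ for at most $h^2|U|^{j-1}$ of these values. We obtain
$$\frac1{4R}\le\frac{h^2}{|A|}\Big(\frac{|U|}{\kappa}\Big)^{j-1}\le\frac{h^{2+R}}{m_0}\le h^{2-R},$$
which is false for large $R$.
\end{pf}

We can now prove the third assertion. Apply Proposition~\ref{sim} to $n$, $k$, $\Omega$ and $\cS$. If the system is solvable, the random set $\Sigma^R$ satisfies the hypothesis of (ii) with $H=\beta^{-R}$ and $\varpi=1/Z=k^2/n$, so that
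$$\W_{p,q}^p(\mu,\rho)\le9\Lambda(k\beta^R)^{r-1}.$$
If it is far from solvable, (i) and Lemma~\ref{sound} give
$$\W_{p,q}^p(\mu,\rho)\ge\frac{\Lambda}{96}(k\beta^R)^{r-1}e^{(1-r)\delta R/2}.$$
The ratio of these two known thresholds is at least a constant times $N^{c'}$, where $c'=(1-r)\delta/(12b\log h)>0$.

Since $|\Omega|^{k^b}=\exp(O(\sqrt N\log^2N))$ and $n|\cS|\le k^2(2^{16}/\beta)^{2\beta N}$, condition~\eqref{beta} shows that the time of the whole construction, and hence $L$, is at most $2^{\gamma N/(20\chi)+o(N)}$. In particular $\log L\le N$. Suppose that an algorithm runs in time $O(L^\chi)$ and approximates $\W_{p,q}$ within a factor $O((\log L)^c)$, where $c=c'/(3p)$. It would separate the two cases for all large $M$ in total time $2^{\gamma M/2+o(M)}$, contrary to Gap-ETH.\hfill\rule{2mm}{3mm}

\section{Proof of Proposition \ref{sim}}\label{secsim}

We first encode the elements of $\Omega$ by words. Let $J$ and $J_0$ be the smallest positive integers such that $J^{p-1}\ge k$ and $J_0^{p-1}\ge n$, and set
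$$\ell_0=\lceil\log_2|\Omega|\rceil,\qquad\ell=8k^3J\ell_0,\qquad K=16(\ell/\ell_0)^2.$$
The number of words in $\{1,\dots,K\}^\ell$ which have a common subsequence of length $\ell_0$ with a given word is at most
$$\binom{\ell}{\ell_0}^2K^{\ell-\ell_0}\le(e^2/16)^{\ell_0}K^\ell\le K^\ell/|\Omega|.$$
A greedy search, as for the codes of Schulman and Zuckerman~\cite{sz}, therefore provides words $(w_\omega)_{\omega\in\Omega}$ such that
\begin{equation}\label{code}
\text{for $\omega\neq\omega'$, the words $w_\omega$ and $w_{\omega'}$ have no common subsequence of length $\ell_0$.}
\end{equation}

Next we turn words into subsets of the line. For a letter $a$, let $\lambda_a=1/(J_0J^a)$. A {\it gap} of letter $a$ is an interval of length $\lambda_a$, and its {\it weight} is $\lambda_a^p$. A {\it run} of letter $a$ consists of $\lceil\lambda_a^{-p}\rceil$ consecutive gaps of this letter. Its weight lies in $[1,2]$, and its length is at least $\lambda_a^{1-p}\ge n$. The {\it block} with label $\omega$ is the concatenation of the $\ell$ runs which spell $w_\omega$. We fix an order on $\Omega$. For $S\in\cS$, we lay the blocks labelled by the elements of $S$ end to end in this order, starting from $0$. They fill an interval $[0,z_S]$ with
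\begin{equation}\label{long}
z_S\ge n\ell t.
\end{equation}
Let $E_S$ be the set of endpoints of the gaps, and $\upsilon_S$ the uniform law on its {\it interior} $E_S\setminus\{0,z_S\}$. With $G=\max_S|E_S|$ and $\Delta=\lceil(n\max_Sz_S)^p\rceil$, we set
$$\eta=\frac{1}{240\,k\,\Delta\,3^n(nG)^{k+2}},\qquad\varepsilon=\frac{(\eta/G)^k}{2n\,3^n},$$
$$\mu_S=\frac{1-\eta}{2}(\delta_0+\delta_{z_S})+\eta\,\upsilon_S,\qquad\rho_S=\mu_S+(1-\eta)\varepsilon(\delta_{z_S}-\delta_0).$$
Finally, when $S$ is the $j$-th member of $\cS$, we translate $\mu_S$ and $\rho_S$ by $2j\Delta$. We define $\mu_1$ and $\rho_1$ as the uniform mixtures of these translates, and we set $\Lambda=\varepsilon n\ell t$.

With implied constants depending only on $p$, the numbers $J$, $K$ and $\ell/\ell_0$ are at most $k^{O(1)}$. Hence $K^\ell$, $G$ and $\Delta$ are at most $n^{O(1)}|\Omega|^{k^{O(1)}}$. The number of bits of each atom and mass is polynomial in $n$, $k$, $\log G$ and $\log|\cS|$. This gives the announced running time.

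The common support of $\mu=\mu_1^{\otimes n}$ and $\rho=\rho_1^{\otimes n}$ splits into cells indexed by $(S_1,\dots,S_n)\in\cS^n$, to which both measures give the mass $|\cS|^{-n}$. The cost is at most $\Delta$ inside a cell and at least $\Delta$ between two cells. In any coupling, the mass which leaves a cell equals the mass which enters it, and they can be matched inside the cell without increasing the cost. Therefore
\begin{equation}\label{cells}
\W_{p,q}^p(\mu,\rho)=\E\big[\W_{p,q}^p(\bar\mu,\bar\rho)\big],\qquad\text{where }\bar\mu=\bigotimes_{i=1}^n\mu_{S_i},\quad\bar\rho=\bigotimes_{i=1}^n\rho_{S_i},
\end{equation}
and $S_1,\dots,S_n$ are independent and uniform in $\cS$.

We now fix $S_1,\dots,S_n$ and write $E_i$ and $z_i$ for $E_{S_i}$ and $z_{S_i}$. A {\it path} is a finite sequence of points $x^0,x^1,\dots$, a {\it move} is a pair of consecutive points, and the cost of the path is the sum of the costs $\|x^{j+1}-x^j\|_q^p$ of its moves. The next lemma explains the definition of $\Gamma$.

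\begin{lem}\label{align}
Let $1\le|A|\le k$. The minimal cost of a path from $0$ to $(z_i)_{i\in A}$ in $\prod_{i\in A}E_i$ lies between $\ell t\,\Gamma(A)/4$ and $2\ell t\,\Gamma(A)$.
\end{lem}

\begin{pf}{of Lemma \ref{align}}
For the upper bound, go through $\Omega$ in order. For each $\omega$, let the coordinates $i\in A$ such that $\omega\in S_i$ cross the block $\omega$ together, one gap at a time. When there is such a coordinate, this costs at most $2\ell\,m_A(\omega)^r$.

For the lower bound, we replace each coordinate by its running maximum, which does not increase the cost, and we delete the trivial moves. Each gap of each coordinate is then crossed in exactly one move. We give to a gap of letter $a$ in a block labelled $\omega$ the {\it value} $m_A(\omega)^{r-1}\lambda_a^p$, which is at most its weight. The total value of the gaps is at least $\ell t\,\Gamma(A)$.

Consider a move of cost $c$. Let $a$ be the letter of the longest gaps that it crosses, and call these gaps {\it leading}. Each coordinate advances by at most $c^{1/p}$, and $\lambda_a\le c^{1/p}$. The non-leading gaps crossed in this move thus have total weight at most
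$$k\,c^{1/p}(\lambda_a/J)^{p-1}\le c.$$
Let $j_i$ be the number of leading gaps crossed by the coordinate $i$, so that $c\ge\lambda_a^p\|j\|_q^p$. The leading gaps also have total value at most $c$ in each of the following cases.
\begin{itemize}
\item If $\|j\|_\infty\ge J$, their weight is at most $k\|j\|_\infty\lambda_a^p\le\|j\|_\infty^p\lambda_a^p$.
\item If they all lie in blocks with the same label $\omega$, at most $m_A(\omega)$ of the $j_i$ are non-zero. By H\"older's inequality, their value is at most $m_A(\omega)^{r-1}\lambda_a^p\sum_ij_i^p\le\lambda_a^p\|j\|_q^p$.
\end{itemize}
We call the remaining moves {\it exceptional}, and we call $\lambda_a^p$ the {\it size} of such a move. The value of its leading gaps is at most $kJ$ times its size.

Let us bound the total size of the exceptional moves. There are at most $kt$ moves in which one coordinate crosses gaps of two different blocks, and each has size at most $1$. For every other exceptional move, we select two leading gaps which belong to two different coordinates and to blocks with different labels. Consider the moves for which a given pair of coordinates is selected. The selected gaps advance strictly from one such move to the next in both coordinates, so at most $2t$ pairs of blocks occur. Fix one of them, with labels $\omega\neq\omega'$. Take the first corresponding move, and discard it together with all the moves which use one of its two runs. The discarded size is at most $4$, since a run has weight at most $2$. Repeat with the moves that remain. The successive first moves use runs which advance strictly in both blocks and have equal letters, so they define a common subsequence of $w_\omega$ and $w_{\omega'}$. By~\eqref{code}, there are fewer than $\ell_0$ of them. The total size of the exceptional moves is thus at most
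$$kt+\binom k2\cdot2t\cdot4\ell_0\le4k^2t\ell_0,$$
and the value of their leading gaps is at most $4k^3Jt\ell_0=\ell t/2$.

Summing over all the moves, we find that the cost $C$ of the path satisfies $\ell t\,\Gamma(A)\le2C+\ell t/2$. The conclusion follows since $\Gamma(A)\ge1$.
\end{pf}

We say that a point of $\prod_{i=1}^nE_i$ is {\it admissible} if at most $k$ of its coordinates are interior. The parameters $\eta$ and $\varepsilon$ are chosen so that an admissible point carries enough mass to relay the whole transport, whereas the other points together are negligible. Let $d(x,y)$ be the minimal cost of a path of admissible points from $x$ to $y$. This is a metric bounded by $\Delta$. On the cube $Q=\prod_i\{0,z_i\}$, we denote by $\partial_if$ the mean of $f$ on $\{x_i=z_i\}$ minus its mean on $\{x_i=0\}$, and we set
$$\cN=\max\Big\{\sum_{i=1}^n\partial_if\ :\ f:Q\to\R\text{ is $1$-Lipschitz for }d\Big\}.$$

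\begin{lem}\label{bounds}
We have $\cN\ge n\ell t\,\Gamma_*/12$. Under the hypothesis of (ii), we also have $\cN\le6n\ell t(H/k)^{1-r}$.
\end{lem}

\begin{pf}{of Lemma \ref{bounds}}
For $x,y\in Q$, let $I$ be the set of indices such that $x_i=0$ and $y_i=z_i$. We claim that
\begin{equation}\label{dlower}
d(x,y)\ge\ell t\,\Gamma_*|I|/12.
\end{equation}
This implies that $f(x)=\frac{\ell t\Gamma_*}{12}\#\{i:x_i=z_i\}$ is $1$-Lipschitz, and the lower bound on $\cN$ follows.

Take a path of admissible points from $x$ to $y$. For $i\in I$, let $t_i^+$ be the first time at which the $i$-th coordinate equals $z_i$, and $t_i^-$ the last earlier time at which it equals $0$. This coordinate is interior strictly between the two times. If $t_i^+=t_i^-+1$ for some $i$, the path costs at least $n\ell t$ by~\eqref{long}, which is enough. Otherwise, we form a batch $A_1$ with the $k$ indices of $I$ having the smallest $t_i^+$, or with all of them if there are fewer. Let $\tau=\max_{i\in A_1}t_i^+$. We discard the other indices such that $t_i^-<\tau$. Each of the corresponding coordinates is interior at time $\tau-1$ or $\tau$, so there are at most $2k$ of them. We repeat this with the remaining indices and the part of the path which starts at time $\tau$.

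This produces batches $A_1,A_2,\dots$ of cardinality at most $k$, which together contain at least a third of $I$, and whose crossings take place during disjoint sets of moves. In the part of the path attached to $A_j$, keep only the coordinates $i\in A_j$ and freeze each of them outside $[t_i^-,t_i^+]$. This does not increase the cost, which is therefore at least $\ell t\,\Gamma(A_j)/4\ge\ell t\,\Gamma_*|A_j|/4$ by Lemma~\ref{align}. Summing over $j$ gives~\eqref{dlower}.

For the upper bound, let $f$ be $1$-Lipschitz. Fix a realization $\Sigma$ of the random set in (ii), and let $B=\{i:S_i\subset\Sigma\}$. For $A\subset B$ with $1\le|A|\le k$, H\"older's inequality gives $\Gamma(A)\le k^rH^{1-r}$. By Lemma~\ref{align}, raising at most $k$ coordinates of $B$ from $0$ to $z_i$ changes $f$ by at most $d_0=2\ell t\,k^rH^{1-r}$. Let $X$ be uniform on $Q$, let $T=\#\{i\in B:X_i=z_i\}$ and $F(j)=\E[f(X)\,|\,T=j]$. Uniform subsets of $B$ of two given cardinalities can be coupled so that one contains the other. Hence $|F(j)-F(j')|\le d_0(|j-j'|/k+1)$. If $T'$ is an independent copy of $T$, then $\E[(T-T')^2]=|B|/2$ and
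$$\sum_{i\in B}\partial_if=4\,{\rm Cov}(f(X),T)=2\,\E\big[(F(T)-F(T'))(T-T')\big]\le d_0\Big(\frac{|B|}{k}+2\sqrt{|B|}\Big).$$
We now average over $\Sigma$. Each index belongs to $B$ with probability $\varpi$, and $n\varpi\ge k^2$. By Jensen's inequality,
$$\varpi\sum_{i=1}^n\partial_if\le d_0\Big(\frac{n\varpi}{k}+2\sqrt{n\varpi}\Big)\le\frac{3d_0n\varpi}{k},$$
which is the desired bound.
\end{pf}

It remains to relate $\cN$ to the optimal transport cost.

\begin{lem}\label{linear}
We have $\varepsilon\cN/2\le\W_{p,q}^p(\bar\mu,\bar\rho)\le3\varepsilon\cN/2$.
\end{lem}

\begin{pf}{of Lemma \ref{linear}}
Let $\sigma=\bar\rho-\bar\mu$, and let $\sigma_0$ be the signed measure on $Q$ defined by $\int f\,d\sigma_0=\varepsilon\sum_i\partial_if$. We denote by $\|\cdot\|$ the total variation norm, so that $\|\sigma_0\|\le2n\varepsilon$. Changing one factor at a time, we get
$$\sigma=(1-\eta)\varepsilon\sum_{i=1}^n\ \bigotimes_{j<i}\rho_{S_j}\otimes(\delta_{z_i}-\delta_0)\otimes\bigotimes_{j>i}\mu_{S_j}.$$
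Both $\mu_{S_j}$ and $\rho_{S_j}$ are within $4\eta$ of $(\delta_0+\delta_{z_j})/2$ in norm. Therefore $\|\sigma-\sigma_0\|\le8n^2\varepsilon\eta$. Moreover, every admissible point has $\bar\mu$-mass at least $3^{-n}(\eta/G)^k=2n\varepsilon$, and the non-admissible points have total $\bar\mu$-mass at most $(n\eta)^{k+1}$. The choice of $\eta$, Lemma~\ref{bounds} and $\Gamma_*\ge1/k$ yield
\begin{equation}\label{error}
\Delta\big(8n^2\varepsilon\eta+(n\eta)^{k+1}\big)\le10\,\Delta\,3^n(nG)^{k+2}\varepsilon\eta=\frac{\varepsilon}{24k}\le\frac{\varepsilon\cN}{2}.
\end{equation}

For the lower bound, take a function $f$ which attains $\cN$ and has values in $[0,\Delta]$. Extend it to a $1$-Lipschitz function on the admissible points with values in $[0,\Delta]$, and by $0$ to the other points. For all $x,y\in\prod_iE_i$,
$$f(y)-f(x)\le\|x-y\|_q^p+\Delta\,{\bf1}_{\{x\text{ is not admissible}\}}.$$
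Integrating against any coupling and using~\eqref{error}, we obtain $\W_{p,q}^p(\bar\mu,\bar\rho)\ge\int f\,d\sigma-\Delta(n\eta)^{k+1}\ge\varepsilon\cN/2$.

For the upper bound, Kantorovich--Rubinstein duality on the finite metric space $(Q,d)$ provides a plan from the negative part $\sigma_0^-$ to the positive part $\sigma_0^+$ with $d$-cost $\varepsilon\cN$. Its mass is at most $n\varepsilon$. Replace each pair of points in this plan by the moves of a shortest admissible path between them, which visits no point twice. We obtain a non-negative measure $\nu_1$ on pairs of admissible points, with cost $\varepsilon\cN$, whose second marginal minus first marginal is $\sigma_0$. Its first marginal is at most $n\varepsilon$ at each point.

Let $\nu_2$ be any plan from $(\sigma-\sigma_0)^-$ to $(\sigma-\sigma_0)^+$. Its mass is at most $4n^2\varepsilon\eta\le n\varepsilon$, and its cost is at most $\varepsilon\cN/2$ by~\eqref{error}. Let $\mu'$ be the first marginal of $\nu_1+\nu_2$. At an admissible point, $\mu'\le2n\varepsilon\le\bar\mu$. At any other point, $\mu'=\sigma^-\le\bar\mu$. We can thus add to $\nu_1+\nu_2$ the image of $\bar\mu-\mu'$ by $x\mapsto(x,x)$. The result is a coupling of $\bar\mu$ and $\bar\mu+\sigma=\bar\rho$ with cost at most $3\varepsilon\cN/2$.
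\end{pf}

Since $\Lambda=\varepsilon n\ell t$, Lemmas~\ref{bounds} and~\ref{linear} show that $\W_{p,q}^p(\bar\mu,\bar\rho)$ is at least $\Lambda\Gamma_*/24$ and, under the hypothesis of (ii), at most $9\Lambda(H/k)^{1-r}$. Inserting these bounds in~\eqref{cells} proves Proposition~\ref{sim}.\hfill\rule{2mm}{3mm}

\begin{thebibliography}{99}
\bibitem{aim} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. {\it Proc. CCC}, 2014.
\bibitem{aj} A. Alfonsi and B. Jourdain. A remark on the optimal transport between two probability measures sharing the same copula. {\it Statist. Probab. Lett.} 84, 2014.
\bibitem{bgm} A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan and N. V. Vinodchandran. On approximating total variation distance. {\it Proc. IJCAI}, 2023.
\bibitem{bkrw} M. Braverman, Y. K. Ko, A. Rubinstein and O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. {\it Proc. SODA}, 2017.
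\bibitem{cck} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. {\it Proc. FOCS}, 2017.
\bibitem{crt} J. A. Cuesta-Albertos, L. R\"uschendorf and A. Tuero-D\'\i az. Optimal coupling of multivariate distributions and stochastic processes. {\it J. Multivariate Anal.} 46, 1993.
\bibitem{dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.
\bibitem{df} M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. {\it SIAM J. Comput.} 17, 1988.
\bibitem{fglss} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. {\it J. ACM} 43, 1996.
\bibitem{fk} U. Feige and J. Kilian. Zero knowledge and the chromatic number. {\it J. Comput. System Sci.} 57, 1998.
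\bibitem{fgjw} W. Feng, H. Guo, M. Jerrum and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. {\it TheoretiCS} 2, 2023.
\bibitem{fll} W. Feng, L. Liu and T. Liu. On deterministically approximating total variation distance. {\it Proc. SODA}, 2024.
\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{hmnw} K. He, D. Myrisiotis, J. Nie and Z. Wan. Approximating the trace distance between product quantum states. arXiv:2608.01841, 2026.
\bibitem{ikos} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Zero-knowledge from secure multiparty computation. {\it Proc. STOC}, 2007.
\bibitem{mara} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. {\it Proc. ICALP}, 2017.
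\bibitem{ms} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. {\it Canad. J. Math.} 17, 1965.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. {\it J. Comput. System Sci.} 43, 1991.
\bibitem{raru} S. T. Rachev and L. R\"uschendorf. {\it Mass Transportation Problems}, Vol. I. Springer, 1998.
\bibitem{ros} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\it Israel J. Math.} 8, 1970.
\bibitem{sz} L. J. Schulman and D. Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. {\it IEEE Trans. Inform. Theory} 45, 1999.
\bibitem{tskn} B. Ta\c skesen, S. Shafieezadeh-Abadeh, D. Kuhn and K. Natarajan. Discrete optimal transport with independent marginals is \#P-hard. {\it SIAM J. Optim.} 33, 2023.
\end{thebibliography}

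\end{document}
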